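# How Tight Is the Minimax Certificate for Data Poisoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The certificate of Steinhardt, Koh and Liang bounds the damage from an $\epsilon$ fraction of poisoned data by the training loss on the clean and poisoned points together. Only the loss on the clean points is real damage. We determine how much the certificate can overstate it. For SVMs on any dataset of sufficiently high rank, under a convex defense whose feasible set surrounds the origin, the certified excess loss is at most $(2+o(1))\ln(1/\epsilon)$ times the true worst case. The proof is an attack that adds Gaussian noise to the minimax model. It needs no distributional assumptions and extends to all Lipschitz convex margin losses. The factor is sharp, including the constant $2$. Under the randomized exponential time hypothesis, no polynomial-time certificate has a smaller one. In contrast, the factor is infinite in low dimension, and the certificate's own candidate attack can be harmless in every dimension.

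## 1 Introduction

A certificate against data poisoning is easy to interpret when it is small: no attack does much harm. A large certificate is ambiguous. The defense may be weak, or the bound may be loose.

Steinhardt et al. (2017) pair their certificate with a candidate attack and prove that the two nearly match. However, the matching quantity is the loss on the *full* training set. Their passage from clean loss to full loss is tight when the model fits the poisoned points, as it did in their image experiments. A model can also ignore those points. The attack then meets the certificate while doing no damage at all.

When this happens, is there always another attack that does the certified damage? We show that in high dimension there is, up to a logarithmic factor. Our attack transfers loss from the poisoned points to the clean ones. It uses at most two locations, and it succeeds however the defender breaks ties (Section 3). To our knowledge, this is the first distribution-free guarantee that the certificate approximates the worst-case excess loss.

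We then show that the factor $2\ln(1/\epsilon)$ cannot be improved. It is attained on datasets of arbitrarily high rank under the sphere defense (Section 4). Moreover, at every fixed $\epsilon\le 1/8$, it is computationally hard to tell these datasets from others on which the certificate is nearly exact (Section 5). In this sense the minimax certificate is optimal among efficient certificates.

## 2 Problem Setting

We represent an example $(x,y)\in\mathbb R^d\times\{-1,+1\}$ by its *signed point* $z=yx$. A model $\theta$ incurs loss $\ell(\langle\theta,z\rangle)$, where $\ell$ is convex, nonincreasing and $1$-Lipschitz, with $\ell(0)=1$ and $\ell(\infty)=0$.

Let $-\nu$ be the left derivative of $\ell$ at $1$. The conditions above imply $0<\nu\le1$. The hinge loss $(1-m)_+$ has $\nu=1$, and the logistic loss $\log_2(1+2^{-m})$ has $\nu=1/3$.

The game is as follows.

- The clean data are $z_1,\dots,z_n$. The defense accepts a point with label $y$ if its signed point lies in a fixed compact convex set $K_y$. We write $K=K_+\cup K_-$.
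- The attacker adds a multiset $\mathcal D_p\subseteq K$ of $\epsilon n$ points, where $0<\epsilon\le1$ and $\epsilon n$ is an integer.
- The defender returns a minimizer $\tilde\theta$ of $L+P$ over $\Theta=\{\theta:\|\theta\|\le\rho\}$, where
$$L(\theta)=\frac1n\sum_{i=1}^n\ell(\langle\theta,z_i\rangle),\qquad P(\theta)=\frac1n\sum_{z\in\mathcal D_p}\ell(\langle\theta,z\rangle).$$

For the hinge loss, minimizers always exist and we also allow $\rho=\infty$.

**Remarks.** The oracle sphere and slab defenses both have this form. As in the analysis of Steinhardt et al., all clean points are retained and $L$ stands in for the test loss. For i.i.d. data in the unit ball, the two losses differ by $O(\rho/\sqrt n)$ uniformly on $\Theta$, with probability $0.99$ (Kakade et al., 2009).

We write $\operatorname{avg}$ for $\frac1n\sum_{i=1}^n$. Throughout, $N$ is a standard normal variable with density $\varphi$ and upper tail $Q$, and
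$$\psi(t)=\mathbb E(N-t)_+=\varphi(t)-tQ(t).$$

### 2.1 The Certificate

The quantity of interest is the worst-case clean loss $W=\sup L(\tilde\theta)$, taken over all attacks and all resulting minimizers. Steinhardt et al. bound it by
$$W\le \mathbf M:=\max_{\mathcal D_p}\min_{\theta\in\Theta}\,[L(\theta)+P(\theta)]\le U^*:=\min_{\theta\in\Theta}\Big[L(\theta)+\epsilon\max_{z\in K}\ell(\langle\theta,z\rangle)\Big].$$
The certificate $U^*$ is the value of a convex program, and the candidate attack nearly attains $\mathbf M$. With $L^*=\min_\Theta L$, we compare the *excess* losses $W-L^*$ and $U^*-L^*$. A bound on their ratio implies the same bound on $U^*/W$.

In Section 3 we scale so that $K$ and the clean data lie in the unit ball, and we assume that
$$0\in\operatorname{conv}K. \tag{1}$$
This gives $U^*-L^*\ge\epsilon$. If (1) fails, then one classifier is correct on the entire feasible set. When the clean data are feasible, $U^*$ then tends to $0$ as $\rho$ grows.

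Call the data *$(k,\sigma)$-spread* if there is a $k$-dimensional subspace $V$ such that $\operatorname{avg}|\langle w,z_i\rangle|\ge\sigma\|w\|$ for all $w\in V$. Every dataset of rank at least $k$ is $(k,\sigma)$-spread for some $\sigma\in(0,1]$.

## 3 Attack, Noise, and Tightness

We first explain the idea. Suppose that we want the defender to learn $\theta$, with the poisoned points at margin $1$. Their gradients then carry total weight $\beta\approx\nu\epsilon$, so their mean must be $\nabla L(\theta)/\beta$. This requires
$$\text{(a)}\ \ \nabla L(\theta)/\beta\in\operatorname{conv}K,\qquad\quad\text{(b)}\ \ \langle\nabla L(\theta),\theta\rangle=\beta.$$
For the hinge loss and large $\rho$, the minimax model satisfies (a). It falls short of (b) by exactly the loss on the poisoned points.

We make up the shortfall by adding Gaussian noise to the model. In high dimension the gradient of the noisy model concentrates, so (a) can be maintained approximately. The following lemma shows that progress toward (b) must be paid for in clean loss.

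**Lemma 1.** *Let $F(s)=\mathbb E\,\ell(m+sN)$. For all $m\in\mathbb R$ and $s,t>0$,*
$$sF'(s)\le(t^2+3)\big(F(s)-\ell(m)\big)+s\varphi(t).$$

This produces a model that is only approximately optimal for the defender. Holding back a small part of the budget turns that into a guarantee for the model actually learned.

**Lemma 2.** *Let $0<\gamma<1$. If $\theta\in\Theta$ minimizes $L+(1-\gamma)P$ over $\Theta$ to within $\Delta$, then every minimizer $\tilde\theta$ of $L+P$ over $\Theta$ satisfies $L(\tilde\theta)\ge L(\theta)-\Delta/\gamma$.*

### 3.1 The Attack: Smoothing the Minimax Problem

Fix a tolerance $\kappa\in(0,1/2]$ and put
$$\delta=\frac{\kappa\nu^2\epsilon}{16},\qquad \Lambda=2\ln\frac1\delta+3.$$
The algorithm also uses
$$\gamma=\frac\kappa4,\qquad\beta=(1-\gamma)\nu\epsilon,\qquad B=\frac{6\Lambda}\delta,\qquad\zeta=\frac{\kappa\delta}{3\Lambda},\qquad\eta=\frac{\zeta}{2B}.$$

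To obtain concentration on arbitrary data, we shape the noise using a theorem of Lewis (1978). Let $V_0$ be a $k'$-dimensional subspace on which $w\mapsto(\langle w,z_i\rangle)_i$ is injective. The theorem gives a linear bijection $A:\mathbb R^{k'}\to V_0$ such that $v_i=A^\top z_i$ and $s_i=\|v_i\|$ satisfy
$$\operatorname{avg}\frac{v_iv_i^\top}{s_i}=\frac{I}{k'},\qquad\text{and hence}\qquad\operatorname{avg}s_i=1. \tag{2}$$
Terms with $s_i=0$ are read as zero.

For a noise level $b>0$ and a standard Gaussian vector $G\in\mathbb R^{k'}$, define
$$\ell_i(m)=\mathbb E\,\ell\big(m+\eta b(1+s_i)N\big),\qquad \tilde L(\theta)=\operatorname{avg}\ell_i(\langle\theta,z_i\rangle),$$
$$L_b(a)=\mathbb E\,\tilde L(a+bAG)=\operatorname{avg}\mathbb E\,\ell\big(\langle a,z_i\rangle+b\tau_iN\big),\qquad\tau_i^2=s_i^2+\eta^2(1+s_i)^2.$$
Thus $\tilde L$ is a slightly smoothed clean loss, and $L_b$ is its expectation under the noise.

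---

**Algorithm 1.** Transferring the certified loss to the clean data.

**Input:** $(k,\sigma)$-spread data with subspace $V$, sets $K_\pm$, and $\rho,\epsilon,\kappa$.

1. Find $\bar z\in\operatorname{conv}K$ maximizing $\inf_{a\in\Theta}[L(a)-\beta\langle a,\bar z\rangle]$. Choose a set $K_0\subseteq K$ of at most four points with $\bar z,0\in\operatorname{conv}K_0$. Let $h(a)=\max_{z\in K_0}\langle-a,z\rangle\ge0$.
2. Choose $V_0\subseteq V$ of dimension $k'=k-4$, orthogonal to $K_0$. Compute $A$ as in (2).
3. Let $a_b$ minimize $L_b(a)+\beta h(a)+2\delta\sqrt{1+\|a\|^2}$ over $\mathbb R^d$, and let $D(b)=\frac{d}{ds}L_{sb}(sa_b)\big|_{s=1}$. Find $b$ with $D(b)=\beta$, and set $a=a_b$.
4. Write the optimality condition for $a$ as
$$\nabla L_b(a)+\frac{2\delta a}{\sqrt{1+\|a\|^2}}=\beta\big(\pi z_++(1-\pi)z_-\big). \tag{3}$$
Here $\pi\in[0,1]$, and $z_\pm\in K_\pm$ are convex combinations of points of $K_0$ attaining $h(a)$. Omit a class of weight zero. Let $\pi'$ be the multiple of $1/(\epsilon n)$ nearest to $\pi$.
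5. Draw $\theta=a+bAG$, and set $e=\nabla\tilde L(\theta)/\beta-\pi'z_+-(1-\pi')z_-$.

**Output:** $\pi'\epsilon n$ copies of $z_++e$ and $(1-\pi')\epsilon n$ copies of $z_-+e$.

---

The steps require only convex optimization, Lewis weights (Cohen and Peng, 2015), and a one-dimensional bisection. We analyze them in exact arithmetic.

### 3.2 The Guarantee: A Logarithmic Gap

Our main result follows. It is proved, along with Lemmas 1 and 2, in Appendix A.

**Theorem 1.** *There is a universal constant $C$ with the following property. Assume (1), and suppose that the data are $(k,\sigma)$-spread with*
$$k\ge\frac{C\Lambda^8}{\kappa^4\delta^8},\qquad\rho\ge\frac{C\Lambda}{\delta\sigma}.$$
*Then with probability at least $1/2$, Algorithm 1 outputs points within distance $\kappa$ of their feasible sets, and every model $\tilde\theta$ obtained by training with these points satisfies*
$$L(\tilde\theta)-L^*\ \ge\ \frac{(1-\kappa)\,\nu}{2\ln(1/\delta)+3}\,\big(U^*-L^*\big).$$

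The required rank does not depend on $n$ or $d$. For unregularized SVMs, it is the only condition on the data beyond scaling.

The tolerance $\kappa$ can be removed when the feasible set surrounds the origin. This holds for the sphere defense whenever each radius exceeds the norm of its centroid.

**Corollary 1.** *Fix $r>0$. Suppose that $\ell$ is the hinge loss and that $K_+$ and $K_-$ contain the ball of radius $r$ about $0$. If the data are $(k,\sigma)$-spread, with $k$ and $\rho\sigma$ at least a fixed polynomial in $1/(r\epsilon)$, then as $\epsilon\to0$,*
$$W-L^*\ \le\ U^*-L^*\ \le\ (2+o(1))\ln(1/\epsilon)\,(W-L^*).$$

*Proof.* Let $c=1/\ln(1/\epsilon)$. Replacing $K$ by $(1-c)K$ retains at least a $1-c$ fraction of the poisoned term in the certificate, and hence of $U^*-L^*$. Apply Theorem 1 to $(1-c)K$ with $\kappa=cr$. By convexity, the resulting points lie in the original feasible sets. ∎

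## 4 Lower Bounds I: Gap Instances

In this section and the next, $\ell$ is the hinge loss, $\rho=\infty$, and $\epsilon\le1/8$ is rational. Define $t_\epsilon$ by $Q(t_\epsilon)=2\epsilon$, so that
$$t_\epsilon^2=(2-o(1))\ln(1/\epsilon).$$

In our instances, every signed point occurs equally often with each label, and points are replicated so that $\epsilon n$ is an integer. The signed points have a mean of the form $\mu=(\mu_0,0)$. The defense is the oracle sphere defense in which $K_+=K_-$ is the ball about $\mu$ of radius $\mu_0+1/2$. This ball contains all clean points and the ball of radius $1/2$ about $0$. Its smallest first coordinate is $-1/2$. After scaling by $1/2$, it meets the conditions of Corollary 1 with $r=1/4$.

Let $\mathcal U=-\mathcal U$ be a finite multiset of vectors of norm at most $1/2$. Write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages over $u\in\mathcal U$. In the dataset $\mathcal D(\mathcal U)$, half of the points are *core* points $(2\epsilon,0)$. The other half are *tail* points $(1/2,u)$, spread evenly over $\mathcal U$. We consider two kinds of multiset:

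- $\mathcal U$ is *$\xi$-Gaussian* if there is $c>0$ such that $|\hat{\mathbb E}(\langle w,cu\rangle-t)_+-\psi(t)|\le\xi$ for all unit vectors $w$ and all $t\ge0$.
- $\mathcal U$ is *spiky* if some projection $Y=\langle w,u\rangle$, not identically zero, satisfies $\hat{\mathbb P}(|Y|>\hat{\mathbb E}|Y|/4)\le\epsilon^2$.

The certificate is the same for both kinds, but the true loss is not (proofs in Appendix B).

**Proposition 1.** *There is $\xi=\xi(\epsilon)\in(0,1/4)$ such that the following hold for every $\mathcal D(\mathcal U)$.*

1. *$L^*=0$ and $\mathbf M=U^*=1/4+\epsilon$. Every attack attaining $\mathbf M$ leaves the clean loss at $0$.*
2. *If $\mathcal U$ is $\xi$-Gaussian, then $W\le1/(4t_\epsilon^2)$.*
3. *If $\mathcal U$ is spiky, then $W\ge1/4$.*

**Theorem 2.** *There are instances with $L^*=0$ and $U^*=1/4+\epsilon$ of each of the following kinds:*

1. *of arbitrarily large rank, with $W\le1/(4t_\epsilon^2)$;*
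2. *of rank $k+1$, for any integer $1\le k<1/(4\epsilon)$, with $W=0$.*

Hence the constant $2$ in Corollary 1 is sharp, and the rank must grow polynomially in $1/\epsilon$.

## 5 Lower Bounds II: Other Certificates

A better certificate might examine the tails of the data and so separate the last two cases of Proposition 1. We show that this cannot be done efficiently. We assume the randomized exponential time hypothesis (ETH), which says that 3-SAT with $m$ clauses has no randomized $2^{o(m)}$-time algorithm.

**Theorem 3.** *Assume randomized ETH. Fix a rational $\epsilon\in(0,1/8]$ and an integer $k\ge1$. On instances $\mathcal D(\mathcal U)$ of rank at least $k$, no randomized polynomial-time algorithm distinguishes*
$$W\ge\frac14\qquad\text{from}\qquad W\le\frac1{4t_\epsilon^2}.$$

The reduction (Appendix C) starts from the problem of deciding whether a subspace contains a rank-one matrix. Our features are multilinear forms in Gaussian vectors. A rank-one matrix yields a product of independent Gaussians, which is spiky. If the subspace is far from rank one, every form is nearly Gaussian.

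Together, Corollary 1 and Theorem 3 identify $(2+o(1))\ln(1/\epsilon)$ as the optimal polynomial-time approximation ratio for the worst-case excess loss in the setting of the corollary.

## 6 Related Work

Optimal poisoning was posed as an optimization problem by Biggio et al. (2012) and Mei and Zhu (2015). The certificate is due to Steinhardt et al. (2017), who also attributed the vulnerability of their IMDB dataset to its dimension and its irrelevant features.

The closest analysis of optimal attacks is by Suya et al. (2023). They characterize them for one-dimensional Gaussian mixtures with weight $\pm1$, and give upper bounds for general distributions. Hoang (2024) shows that in dimension of order $1/\epsilon^2$, poisoning can make any model stationary for certain robust gradient methods. His argument rests, as ours does, on clean gradients being cheap to cancel in high dimension. It assumes rotationally invariant features, whereas Theorem 1 applies to arbitrary data and compares the attack with the optimum on the same instance.

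Choosing a target model and then matching its gradient with two points is the KKT attack of Koh et al. (2022), who select their targets heuristically. Suya et al. (2021) prove convergence to a given attainable target. Lu et al. (2023) identify $\langle\nabla L(\theta),\theta\rangle$ as the quantity that governs whether a target is reachable. Our contribution here is a choice of target that is provably near-optimal.

Sosnin et al. (2026) and Costa et al. (2026) solve poisoning problems by mixed-integer or global optimization, without polynomial-time guarantees. The hardness result of Ding et al. (2020) concerns the defender's problem of training with outliers.

Finally, our reduction builds on Aaronson et al. (2009) and Harrow and Montanaro (2013). The purity formula in Appendix C is the one behind the latter's product test. Barak et al. (2012) used the same source of hardness for fourth moments of linear projections.

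## 7 Discussion

In high dimension, a certificate well above $L^*$ shows that a harmful attack exists. The failure of the candidate attack, on the other hand, is no evidence of safety.

These results have limits. They concern the surrogate loss that the certificate bounds, and a large surrogate loss need not mean a large $0/1$ error. They cover fixed convex defenses and weak norm constraints, so they do not address data-dependent defenses, integer features or strong regularization.

The rank threshold is also far too large to be a numerical guarantee for benchmark datasets. Up to logarithms, we have placed it between $\epsilon^{-1}$ and $\epsilon^{-8}$, and the correct exponent remains open.

## A Proof of Theorem 1

**Proof of Lemma 1.** We can write $\ell(m)=\int(c-m)_+\,\ell''(dc)$, where the measure $\ell''$ has mass at most $1$. It therefore suffices to treat a single hinge $(c-m)_+$. With $x=|c-m|/s$, this hinge has
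$$F(s)-\ell(m)=s\psi(x),\qquad sF'(s)=s\varphi(x).$$
If $x\ge t$, then $\varphi(x)\le\varphi(t)$ and we are done.

If $x<t$, it suffices to show that $\varphi(x)\le(x^2+3)\psi(x)$. This is clear at $x=0$. For $x>0$ it is equivalent to
$$\frac{x^2+2}{x^3+3x}\,\varphi(x)-Q(x)\ge0.$$
The left side vanishes at infinity and has derivative $-6\varphi(x)/(x^3+3x)^2<0$. ∎

**Proof of Lemma 2.** By assumption,
$$L(\theta)+(1-\gamma)P(\theta)\le L(\tilde\theta)+(1-\gamma)P(\tilde\theta)+\Delta.$$
Adding $1-\gamma$ times the inequality $L(\tilde\theta)+P(\tilde\theta)\le L(\theta)+P(\theta)$ gives $\gamma L(\theta)\le\gamma L(\tilde\theta)+\Delta$. ∎

We now prove the theorem. The definitions give $\delta\le1/32$, $\Lambda\ge9$, $\delta/\beta\le\kappa/14$, and $1\le\bar\tau\le2$, where $\bar\tau=\operatorname{avg}\tau_i$.

**Step 1: linearizing the certificate.** Let $h_K(a)=\max_{z\in K}\langle-a,z\rangle$, which is nonnegative by (1). Then $\max_{z\in K}\ell(\langle a,z\rangle)\le1+h_K(a)$. Since $\beta\le\epsilon$, every $a\in\Theta$ satisfies
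$$L(a)-L^*+\beta(1+h_K(a))\ge\frac\beta\epsilon\,(U^*-L^*).$$
By the minimax theorem on the compact set $\operatorname{conv}K$, this remains true with $-\langle a,\bar z\rangle$ in place of $h_K(a)$. As $h(a)\ge-\langle a,\bar z\rangle$, we obtain
$$L(a)-L^*+\beta(1+h(a))\ge(1-\gamma)\nu\,(U^*-L^*)\qquad\text{for all }a\in\Theta. \tag{4}$$

**Step 2: finding the noise level.** The objective defining $a_b$ is strictly convex in $a$, jointly continuous in $(a,b)$, and at least $2\delta\|a\|$. So $a_b$ is unique and continuous in $b$. Since $L_b(a)$ is smooth for $b>0$, the function $D$ is continuous too.

Fix any $b>0$ and put $a=a_b$. Let $R=b\,\partial_bL_b(a)$, with $a$ held fixed in the derivative. Then $D=\langle\nabla L_b(a),a\rangle+R$. The optimality condition (3) holds at every $b$, and taking its inner product with $a$ gives
$$R-D=\beta h(a)+\frac{2\delta\|a\|^2}{\sqrt{1+\|a\|^2}}\ \ge\ \beta h(a)+2\delta\|a\|-\delta. \tag{5}$$
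The convex function $s\mapsto L_{sb}(sa)$ equals $1$ at $s=0$, so
$$0\le L_b(a)\le1+D. \tag{6}$$
Next, $\ell(m)\ge\ell(1)+\nu(1-m)$ and $\ell\ge0$ together imply $\ell(m)\ge\nu(-m)_+$. Hence
$$b\bar\tau/\sqrt{2\pi}\le L_b(a)/\nu+\|a\|. \tag{7}$$

Apply Lemma 1 to each clean point, with $s=b\tau_i$ and $t^2=2\ln(1/\delta)$. Averaging gives
$$R\le\Lambda\big(L_b(a)-L(a)\big)+\delta b\bar\tau/\sqrt{2\pi}.$$
Combining this with (5) and (7),
$$D+\beta h(a)+\delta\|a\|\le\Lambda\big(L_b(a)-L(a)\big)+\delta+\delta L_b(a)/\nu. \tag{8}$$

Suppose that $D\le\beta$. Then (6) gives $L_b(a)\le2$ and $D\ge-1$. So (8) and (7) give
$$\|a\|\le\frac{2\Lambda+2}\delta\le B,\qquad b\le\sqrt{2\pi}\,\frac{2\Lambda+3}\delta\le B. \tag{9}$$
In particular, $D(b)>\beta$ for every $b>B$. At $b=\delta$, the equality in (5) gives $D\le R\le b\bar\tau\le2\delta<\beta$. By continuity, some $b$ has $D(b)=\beta$. Fix such a $b$.

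By (9), $a\in\Theta$. Inequality (8) now implies
$$\beta(1+h(a))\le\Lambda\big(L_b(a)-L(a)\big)+3\delta/\nu.$$
Insert this into (4). Since $L(a)\ge L^*$ and $3\delta/\nu\le\kappa\nu\epsilon/4\le\kappa\nu(U^*-L^*)/4$, we conclude that
$$\Lambda\big(L_b(a)-L^*\big)\ge(1-\kappa/2)\,\nu\,(U^*-L^*). \tag{10}$$

**Step 3: concentration.** Let $X_i=\langle G,v_i\rangle$, which has standard deviation $s_i$. For any scalars $c_i$ and unit vector $w$, Cauchy–Schwarz and (2) give
$$\langle w,\operatorname{avg}c_iv_i\rangle^2\le(\operatorname{avg}s_ic_i^2)\Big(\operatorname{avg}\frac{\langle w,v_i\rangle^2}{s_i}\Big)=\frac{\operatorname{avg}s_ic_i^2}{k'}.$$
Apply the Gaussian Poincaré inequality $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$ to each coordinate. For smooth vector-valued functions $f_i$, this yields
$$\mathbb E\big\|\operatorname{avg}\big(f_i(X_i)-\mathbb Ef_i(X_i)\big)\big\|^2\le\frac1{k'}\operatorname{avg}s_i\,\mathbb E\|f_i'(X_i)\|^2. \tag{11}$$

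Write $m_i=\langle\theta,z_i\rangle=\langle a,z_i\rangle+bX_i$. We use (11) for the three functions $\ell_i(m_i)$, $\ell_i'(m_i)z_i$ and $\ell_i'(m_i)m_i$. Since $|\ell_i'|\le1$ and $0\le\ell_i''\le1/(\eta b(1+s_i))$, their derivatives in $X_i$ are bounded respectively by
$$b,\qquad\frac1\eta,\qquad b+\frac{\|a\|+b|X_i|}{\eta(1+s_i)}.$$
By (9), each bound has $L^2$ norm at most $2B/\eta=4B^2/\zeta$. The hypothesis on $k$ ensures that $k'\ge128(B/\zeta)^4$. By Chebyshev's inequality, each of
$$\tilde L(\theta),\qquad\nabla\tilde L(\theta),\qquad\langle\nabla\tilde L(\theta),\theta\rangle$$
is therefore within $\zeta$ of its mean with probability at least $7/8$.

The first two means are $L_b(a)$ and $\nabla L_b(a)$. For the third, let $Y_i=m_i+\eta b(1+s_i)N$, with $N$ independent of $G$. The mean is $\operatorname{avg}\mathbb E[\ell'(Y_i)m_i]$, whereas $\beta=D=\operatorname{avg}\mathbb E[\ell'(Y_i)Y_i]$. These differ by at most $2\eta b\le\zeta$. Similarly, Jensen's inequality and the Lipschitz bound give $L\le\tilde L\le L+\zeta$ everywhere.

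Finally, Markov's inequality gives $\sigma\|AG\|\le\operatorname{avg}|X_i|\le8$ with probability at least $7/8$. In that case $\|\theta\|\le9B/\sigma\le\rho$. Altogether, with probability at least $1/2$, we have $\theta\in\Theta$ and
$$L(\theta)\ge L_b(a)-2\zeta,\qquad\|\nabla\tilde L(\theta)-\nabla L_b(a)\|\le\zeta,\qquad|\langle\nabla\tilde L(\theta),\theta\rangle-\beta|\le2\zeta. \tag{12}$$

**Step 4: the defender's response.** Assume this event. By (3), (12) and $n\ge k\ge1/\delta$,
$$\|e\|\le\frac{\zeta+2\delta}\beta+\frac2{\epsilon n}\le\frac{5\delta}\beta\le\kappa.$$

The poisoned points have mean $\nabla\tilde L(\theta)/\beta$. They also share a single margin $m$ under $\theta$, because $\langle a,z_\pm\rangle=-h(a)$ and $z_\pm\perp V_0$. Thus $\beta m=\langle\nabla\tilde L(\theta),\theta\rangle$, and (12) gives $|m-1|\le2\zeta/\beta$. It follows that
$$(1-\gamma)P(\theta)\le(1-\gamma)\epsilon\,\ell(1)+2\zeta/\nu.$$

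For any $\theta'$, the supporting line of $\ell$ at $1$ gives
$$(1-\gamma)P(\theta')\ge(1-\gamma)\epsilon\,\ell(1)+\beta-\langle\nabla\tilde L(\theta),\theta'\rangle.$$
Convexity of $\tilde L$ and (12) give
$$L(\theta')\ge\tilde L(\theta')-\zeta\ge L(\theta)+\langle\nabla\tilde L(\theta),\theta'\rangle-\beta-3\zeta.$$
By the last three displays, $\theta$ minimizes $L+(1-\gamma)P$ to within $5\zeta/\nu$. Lemma 2 and (12) now yield
$$L(\tilde\theta)\ge L_b(a)-2\zeta-\frac{20\zeta}{\kappa\nu}\ge L_b(a)-\frac{\kappa\nu\epsilon}{2\Lambda}.$$
Together with (10) and $\epsilon\le U^*-L^*$, this proves the theorem. ∎

## B Proofs of Proposition 1 and Theorem 2

We use the optimality conditions for the hinge loss. A model minimizes $L+P$ exactly when the training points have multipliers $\alpha\in[0,1]$ with $\sum\alpha z=0$, where $\alpha=1$ at margins below $1$ and $\alpha=0$ at margins above $1$. In that case
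$$L+P=\frac1n\sum\alpha\,(1-\langle\theta,z\rangle)=\frac1n\sum\alpha. \tag{13}$$
We write models as $\theta=(\theta_0,w)$ and put $H=1/(4\epsilon)-1\ge1$.

**Proposition 1, part 1.** The model $\theta^*=(1/(2\epsilon),0)$ has zero clean loss and certifies the bound $1/4+\epsilon$. The unique feasible signed point of largest loss under $\theta^*$ is $(-1/2,0)$. If all poisoned points are placed there, then
$$L(\theta)+P(\theta)\ge\tfrac12(1-2\epsilon\theta_0)_++\epsilon(1+\theta_0/2)\ge\tfrac14+\epsilon.$$
Equality requires $\theta_0=1/(2\epsilon)$ and $L(\theta)=0$. Every other attack has total loss below $1/4+\epsilon$ at $\theta^*$.

**Part 2.** Take any attack and any minimizer. Let $\alpha_c,\alpha_t,\alpha_p$ be the sums of the multipliers over the core, tail and poisoned points, divided by $n$. The first coordinate of $\sum\alpha z=0$ gives
$$2\epsilon\alpha_c+\alpha_t/2\le\alpha_p/2\le\epsilon/2.$$
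So $\alpha_c\le1/4$ and $\alpha_t\le\epsilon$. As the core has mass $1/2$, its margin is at least $1$.

If the core margin exceeds $1$, then $\alpha_c=0$, and (13) gives $L\le2\epsilon$. This is at most $1/(4t_\epsilon^2)$, because $t^2Q(t)\le t\varphi(t)<1/4$ for $t>0$.

Otherwise $\theta_0=1/(2\epsilon)$, and the tail margins are $1+H+\langle w,u\rangle$. If $w=0$, then $L=0$. If not, put $Y=\langle w,cu\rangle/\|w\|$ and $t=cH/\|w\|$. By the symmetry of $\mathcal U$,
$$L=\frac H{2t}\,\hat{\mathbb E}(Y-t)_+\le\frac{\psi(t)+\xi}{8\epsilon t}. \tag{14}$$
Since $\alpha_t\le\epsilon$, we also have
$$2\epsilon\ge\hat{\mathbb P}(Y>t)\ge\frac{\hat{\mathbb E}(Y-t)_+-\hat{\mathbb E}(Y-t-\sqrt\xi)_+}{\sqrt\xi}\ge Q(t+\sqrt\xi)-2\sqrt\xi.$$
Thus $t\ge Q^{-1}(2\epsilon+2\sqrt\xi)-\sqrt\xi$, and this lower bound tends to $t_\epsilon$ as $\xi\to0$. The right side of (14) decreases in $t$. Its value at the lower bound tends to
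$$\frac{\psi(t_\epsilon)}{8\epsilon t_\epsilon}<\frac{Q(t_\epsilon)}{8\epsilon t_\epsilon^2}=\frac1{4t_\epsilon^2},$$
where we used $\psi(t)=\int_t^\infty Q(x)\,dx<\int_t^\infty\varphi(x)/t\,dx$. A sufficiently small $\xi(\epsilon)$ therefore gives the claim.

**Part 3.** Let $Y=\langle w,u\rangle$ witness spikiness. Put $\beta=(1-\epsilon)\epsilon$ and $\bar\alpha=(1-2\epsilon)/4$, so that $1/4\le\bar\alpha+\beta\le1/2$. For $\theta=(1/(2\epsilon),sw)$,
$$L(\theta)=\tfrac12\hat{\mathbb E}(sY-H)_+\ge\tfrac12\big(s\,\hat{\mathbb E}|Y|/2-H\big).$$
By continuity we can choose $s>0$ with $L(\theta)=\bar\alpha+\beta$. Then $s\,\hat{\mathbb E}|Y|\le2(H+1)\le4H$. Points of margin below $1$ therefore have $|Y|>\hat{\mathbb E}|Y|/4$, so they make up a fraction $p\le\epsilon^2/2$ of the data.

Give these points multiplier $1$, the core points multiplier $2(\bar\alpha-p)$, and all other clean points multiplier $0$. Then $\operatorname{avg}\alpha_i=\bar\alpha$. The point $z=-\operatorname{avg}(\alpha_iz_i)/\beta$ has norm at most $(2\epsilon\bar\alpha+p)/\beta\le1/2$, so it is feasible. Moreover,
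$$\bar\alpha+\beta=L(\theta)=\operatorname{avg}\alpha_i(1-\langle\theta,z_i\rangle)=\bar\alpha+\beta\langle\theta,z\rangle,$$
so $z$ has margin $1$. With $\epsilon n$ copies of $z$ as the attack, $\theta$ minimizes $L+(1-\epsilon)P$. Lemma 2 gives $L(\tilde\theta)\ge1/4$. ∎

The next lemma supplies $\xi$-Gaussian multisets.

**Lemma 3.** *Let $u\in\mathbb R^{d'}$ be random, with $\mathbb Euu^\top=I$. Suppose that $|\mathbb E(\langle w,u\rangle-t)_+-\psi(t)|\le\xi/4$ for all unit $w$ and all $t\ge0$. There is a constant $C_\xi$ such that $n_0\ge C_\xi d'$ independent samples, together with their negatives, are $\xi$-Gaussian with probability at least $0.99$. This remains true if each sample is first moved by at most $\xi/4$.*

*Proof.* Choose $t_1$ with $\psi(t_1)\le\xi/4$. By symmetrization and contraction, the largest sampling error over unit $w$ and $t\in[0,t_1]$ has expectation $O((\sqrt{d'}+t_1)/\sqrt{n_0})$. It is therefore at most $\xi/4$ with probability $0.99$.

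For $t>t_1$, monotonicity places both the empirical mean and $\psi(t)$ in $[0,3\xi/4]$. Moving the samples adds at most $\xi/4$ to the error. Including the negatives averages the estimates for $w$ and $-w$. ∎

Being $\xi$-Gaussian and being spiky are both invariant under scaling. We can therefore always arrange that $\|u\|\le1/2$.

**Proof of Theorem 2.** For part 1, apply Lemma 3 to a standard Gaussian vector and use Proposition 1. A $\xi$-Gaussian multiset has full rank, since $\xi<\psi(0)$.

For part 2, use the $2k$ points $(2\epsilon,\pm e_j/2)$ with equal weights, where $e_1,\dots,e_k$ is the standard basis. Jensen's inequality gives $L(\theta)\ge(1-2\epsilon\theta_0)_+$. As before, it follows that $L^*=0$ and $U^*=1/4+\epsilon$.

Take any attack and any minimizer, and let $\alpha_{j,\pm}$ be the mean multiplier of each type of clean point. The first coordinate of $\sum\alpha z=0$ gives $\operatorname{avg}\alpha_i\le1/4$. The other coordinates of feasible points are at most $1$ in magnitude, so
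$$|\alpha_{j,+}-\alpha_{j,-}|\le4k\epsilon<1.$$
Suppose that some clean point has margin below $1$. Its partner of opposite sign then has positive mean multiplier, and hence margin at most $1$. Averaging the two margins gives $2\epsilon\theta_0<1$. Every pair then contains a point of margin below $1$, so $\operatorname{avg}\alpha_i\ge1/2$. This contradiction shows that $W=0$. ∎

## C Proof of Theorem 3

We use the following known result.

**Theorem 4** (Aaronson et al., 2009; Harrow and Montanaro, 2013). *Assume randomized ETH and fix $\lambda\in(0,1)$. Given a subspace $S\subseteq\mathbb C^m\otimes\mathbb C^m$ with projector $\Pi$, no randomized polynomial-time algorithm distinguishes the following cases:*

- *Yes: $x\otimes y\in S$ for some unit vectors $x,y$.*
- *No: $\|\Pi(x\otimes y)\|^2\le\lambda$ for all unit vectors $x,y$.*

This is the perfect-completeness 3-SAT protocol of Aaronson et al., reduced to two provers and amplified by Lemmas 6 and 7 of Harrow and Montanaro. The subspace $S$ is the eigenvalue-$1$ space of the acceptance operator.

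**The reduction.** We will choose a constant $q=q(\epsilon)$, and then $\lambda$. Let
$$\mathcal T=\{T\in(\mathbb C^m)^{\otimes q}:\ \Pi_{1j}T=T\ \text{ for }j=2,\dots,q\},$$
where $\Pi_{1j}$ applies $\Pi$ to factors $1$ and $j$. We regard $\mathcal T$ as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

Draw independent standard complex Gaussian vectors $g_1,\dots,g_q\in\mathbb C^m$, and an independent standard real Gaussian vector $g_0\in\mathbb R^k$. Set
$$u=\big(\sqrt2\,\operatorname{Proj}_{\mathcal T}(g_1\otimes\cdots\otimes g_q),\ g_0\big).$$
This vector has identity second moment and dimension $d'\le2m^q+k$.

To form $\mathcal U$, draw a sufficiently large constant times $d'$ samples. Round each to a rational vector within a sufficiently small constant distance, add the negatives, and rescale. This takes polynomial time. By Lemma 3 applied to $g_0$, the rank is at least $k$ with probability $0.99$.

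**Yes instances.** The tensor $T=x\otimes y^{\otimes(q-1)}$ lies in $\mathcal T$. The corresponding projection $Y$ of $u$ is distributed as $N\prod_{j=2}^q|\omega_j|$, where the $\omega_j$ are independent standard complex Gaussians. Markov's inequality gives
$$\mathbb P\Big(|Y|>\frac{\mathbb E|Y|}8\Big)\le\sqrt8\,\frac{\mathbb E|Y|^{1/2}}{(\mathbb E|Y|)^{1/2}}\le\sqrt8\left(\frac{\mathbb E|\omega_2|^{1/2}}{(\mathbb E|\omega_2|)^{1/2}}\right)^{q-1}.$$
The base is less than $1$ by strict Jensen. Choose $q$ so that the bound is at most $\epsilon^2/2$.

The law of $Y$ depends only on $q$. By the law of large numbers, a large enough sample satisfies $\hat{\mathbb P}(|Y|>\hat{\mathbb E}|Y|/6)\le\epsilon^2$ and $\hat{\mathbb E}|Y|\ge\frac34\mathbb E|Y|$ with probability $0.99$. After sufficiently fine rounding, $\mathcal U$ is spiky. Proposition 1 gives $W\ge1/4$.

**No instances.** Fix a unit tensor $T\in\mathcal T$. For $J\subseteq\{2,\dots,q\}$, let $\varrho_J$ be the partial trace of $TT^*$ over the factors outside $J$.

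Suppose that $J$ is nonempty, and pick $j\in J$. The largest eigenvalue of $\varrho_J$ is the maximum of $|\langle T,X\otimes X'\rangle|^2$ over unit tensors $X$ on the complement of $J$ and $X'$ on $J$. Since $\Pi_{1j}T=T$,
$$|\langle T,X\otimes X'\rangle|^2\le\|\Pi_{1j}(X\otimes X')\|^2=\operatorname{tr}\big[\Pi(\chi\otimes\chi')\big]\le\lambda.$$
Here $\chi$ and $\chi'$ are the reduced density matrices of $X$ and $X'$ on factors $1$ and $j$. The last step holds because each is a mixture of rank-one projectors. Hence $\operatorname{tr}\varrho_J^2\le\lambda$.

Let $Z=\langle T,(I\otimes g_2g_2^*\otimes\cdots\otimes g_qg_q^*)T\rangle$. We have $\mathbb Eg_jg_j^*=I$ and $\mathbb E(g_jg_j^*)^{\otimes2}=I+\mathrm{Swap}$. Therefore
$$\mathbb EZ=1,\qquad\mathbb EZ^2=\sum_{J\subseteq\{2,\dots,q\}}\operatorname{tr}\varrho_J^2\le1+2^q\lambda.$$

If $\mathcal T=\{0\}$, then $u$ is exactly Gaussian. Otherwise, every unit direction has the form $w=(cT,w_0)$, with $T\in\mathcal T$ a unit tensor and $c^2+\|w_0\|^2=1$. Conditionally on $g_2,\dots,g_q$, the projection $\langle w,u\rangle$ is a centered Gaussian of variance $Z'=c^2Z+\|w_0\|^2$. So for all $t\ge0$,
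$$\big|\mathbb E(\langle w,u\rangle-t)_+-\psi(t)\big|\le\mathbb E\big|\sqrt{Z'}-1\big|\le\mathbb E|Z-1|\le(2^q\lambda)^{1/2}.$$

Choose $\lambda=2^{-q}(\xi/4)^2$. By Lemma 3, $\mathcal U$ is $\xi$-Gaussian with probability $0.99$, and Proposition 1 gives $W\le1/(4t_\epsilon^2)$. An algorithm distinguishing the two ranges of $W$ would therefore contradict Theorem 4. ∎
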